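# Limits of the $\mathbf f$-Adjusted Graph Laplacian: a Tight Bound for the Sign Cuts of All Diagonal Modifications

Claude

*Autonomous unpublished manuscript*

Up to a multiple of the identity, every diagonal modification of a normalized Laplacian is one of the $\mathbf f$-adjusted Laplacians of Kurras et al. (2014). We determine how small a normalized cut this family can deliver when $\mathbf f$ is chosen in the best possible way. For connected weighted graphs on $n$ vertices, and cuts given by the signs of one of the first $k$ eigenvectors, the worst-case approximation factor is $\Theta(n/k)$. Section A describes the results and earlier work. Section B proves both bounds. Section C extends the lower bound to arbitrary thresholds, unless the ratios $f_i/d_i$ span a range that is doubly exponential in $n/k$. It also shows that this exception is necessary.

## A. Results and Applications

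### A.1. Spectral clustering with the best diagonal

Guattery and Miller (1998) showed that spectral partitioning can miss the best cut by a polynomial factor. Gunluk and Oliveira (2026) construct weighted graphs on which every threshold cut of every eigenvector of the normalized Laplacian loses a factor $\Omega(n)$. As they note, this is optimal by a result of Kwok et al. (2013).

These examples are designed against one fixed matrix. The $\mathbf f$-adjusted Laplacian has a free parameter at every vertex, so one may hope that a suitable $\mathbf f$ repairs each of them. We therefore let $\mathbf f$ depend on the graph in any way, even on its optimal cut. Cuts are evaluated by their normalized cut in the original graph, and $\operatorname{opt}$ denotes the minimum. With $c_*:=2\cdot10^{-6}$ and $2\le k\le n$, we prove the following.

1. For $n\ge500k$ there is a planar weighted graph on which, **for every $\mathbf f$**, the sign cut of each of the first $k$ eigenvectors has value at least $c_*(n/k)\operatorname{opt}$. Its value is also at least $\sqrt{\operatorname{opt}}/600$ (Theorem B.8).
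2. On every connected graph, some $\mathbf f$ gives such a sign cut of value at most $4(n/k)\operatorname{opt}$ (Theorem B.4). This is an existence statement, not an efficient algorithm.
3. For $n\ge500k$ there is a weighted graph with selfloops on which the bound $c_*(n/k)\operatorname{opt}$ holds for all threshold cuts of these eigenvectors, provided that $f_i/d_i$ varies by a factor of at most $2^{2^{n/(20k)}}$ (Theorem C.2). A doubly exponential range does allow one to escape this bound (Theorem C.3).

Thus for bounded $k$ the linear loss persists across the whole family. The dependence on $k$, however, differs from the unmodified case. There, further eigenvectors do not help in the worst case. With the best diagonal they gain a factor of order $k$, and no more.

Optimizing a diagonal for graph partitioning is an old idea, used for example in the bisection algorithm of Boppana (1987). Schuster and Liśkiewicz (2017) give graphs on which that algorithm cannot certify optimality. It selects one particular diagonal and also projects out the constant vector, so it lies outside our family. We know of no earlier approximation lower bound that holds for all diagonals at once.

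### A.2. Biased random walks, regularization and label propagation

Let $Z,R,B$ be diagonal matrices, where $R$ and $B$ have positive diagonals. Substituting $x=Ry$ turns the eigenproblem $(Z-RWR)y=\lambda By$ into the form treated in Fact B.1, and it preserves signs. Hence the first result covers sign cuts of the $k$ lowest eigenvectors of all such problems. Examples are the unnormalized Laplacian, the normalizations of Coifman and Lafon (2006), the biased random walks of Zlatić et al. (2010), the degree regularization of Qin and Rohe (2013), and the learned diagonal of Zhang (2016).

Kurras et al. (2014) also apply $\mathbf f$-adjusting before label propagation. By Lemma B.2, the first result holds for every threshold of the resulting soft labels, for every $\mathbf f$ and every choice of $k$ labeled vertices. Our upper bound is itself obtained by label propagation. So $\Theta(n/k)$ is the exact worst-case factor for this method as well.

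## B. Sign Cuts

After fixing notation we prove the upper bound. We then derive two inequalities for paths with an arbitrary diagonal, from which the lower bound follows.

### B.1. Notation

Let $W=[w_{ij}]$ be the symmetric non-negative weight matrix of a connected graph on a set $V$ of $n\ge2$ vertices. Selfloops are allowed. Put $\mathbf d:=W\mathbf 1$, $D:=\operatorname{diag}(\mathbf d)$ and $L:=D-W$. For $\emptyset\ne S\subsetneq V$ let
$$\operatorname{cut}(S):=\sum_{i\in S,\,j\notin S}w_{ij},\qquad \operatorname{vol}(S):=\sum_{i\in S}d_i,\qquad \operatorname{Ncut}(S):=\frac{\operatorname{cut}(S)}{\operatorname{vol}(S)}+\frac{\operatorname{cut}(S)}{\operatorname{vol}(V\setminus S)},$$
and let $\operatorname{opt}:=\min_S\operatorname{Ncut}(S)$. Products, quotients and roots of vectors are taken entry-wise.

For $\mathbf f\in\mathbb R^n_{>0}$ put $\psi:=\sqrt{\mathbf f/\mathbf d}$. By Lemma 4.2 of Kurras et al. (2014), the $\mathbf f$-adjusted Laplacian is
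$$\mathcal L_{\mathbf f}(W)=D^{-1/2}H_{\mathbf f}D^{-1/2},\qquad H_{\mathbf f}:=\operatorname{diag}(W\psi/\psi)-W.$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\sqrt{\mathbf f}$ spans its kernel. An eigenvector $y$ is **among the first $k$** if its eigenvalue satisfies $0<\lambda\le\lambda_k$. Any vector of a multiple eigenspace is admitted.

Spectral clustering of the $\mathbf f$-adjusted graph uses the **embedding** $g:=y/\sqrt{\mathbf f}$. A **threshold cut** of $y$ is a non-empty proper subset of the form $\{g>t\}$. The **sign cut** is the one with $t=0$. The **spread** of $\mathbf f$ is
$$\kappa(\mathbf f):=\max_{i,j}\frac{f_i/d_i}{f_j/d_j}=\max_{i,j}\frac{\psi_i^2}{\psi_j^2}.$$

Let $\mathcal H$ be the set of all matrices $Z-W$ with $Z$ real and diagonal. The following fact restates the characterization of Kurras et al. (2014, Theorem 4.3) in the form that we need.

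**Fact B.1.** *Every $H\in\mathcal H$ equals $H_{\mathbf f}-\lambda D$ for some $\mathbf f$ and $\lambda\in\mathbb R$. If $Hx=0$ and $x$ has entries of both signs, then $D^{1/2}x$ is an eigenvector of $\mathcal L_{\mathbf f}(W)$ with eigenvalue $\lambda>0$ and embedding $x/\psi$. It is among the first $k$ if and only if $H$ has fewer than $k$ negative eigenvalues.*

*Proof.* By the Perron–Frobenius theorem, the smallest eigenvalue of $D^{-1/2}HD^{-1/2}$ has a positive eigenvector. Call them $-\lambda$ and $\sqrt{\mathbf f}$. Then $(H+\lambda D)\psi=0$, which forces $H+\lambda D=H_{\mathbf f}$. The rest follows from $\mathcal L_{\mathbf f}(W)-\lambda I=D^{-1/2}HD^{-1/2}$ and Sylvester's law of inertia. □

Conversely, every eigenvector with $\lambda>0$ arises in this way, since it is orthogonal to $\sqrt{\mathbf f}$ and so has both signs.

### B.2. Some $\mathbf f$-adjustment is within a factor $4n/k$

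The soft labels $g$ of label propagation on the $\mathbf f$-adjusted graph satisfy $\sum_jw_{ij}\psi_j(g_i-g_j)=0$ at every unlabeled vertex $i$. Equivalently, $H_{\mathbf f}(\psi g)$ vanishes there.

**Lemma B.2 (Label Propagation Cuts are Sign Cuts).** *Let $g$ be non-constant, and suppose that $H_{\mathbf f}(\psi g)$ vanishes outside a set $R$ of at most $k$ vertices. Then every non-empty proper subset $\{g>t\}$ is the sign cut of an eigenvector among the first $k$ of some $\mathcal L_{\mathbf f'}(W)$. Its eigenvalue can be taken to be simple.*

*Proof.* We may assume that $t$ is not a value of $g$. Then $x:=\psi(g-t\mathbf 1)$ has no zero entry, and $H(x):=\operatorname{diag}(Wx/x)-W$ satisfies $H(x)x=0$. The principal submatrices of $H(x)$ and $H_{\mathbf f}$ on $V\setminus R$ coincide. They are positive definite, since $R\neq\emptyset$ and the kernel of $H_{\mathbf f}$ is spanned by $\psi>0$. By interlacing, $H(x)$ has at most $k$ non-positive eigenvalues. One of them is zero, so Fact B.1 applies.

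Small perturbations of $x$ preserve its signs and this positive definiteness. Moreover, $\operatorname{diag}(x)H(x)\operatorname{diag}(x)$ is the unnormalized Laplacian with weights $w_{ij}x_ix_j$. A principal minor of order $n-1$ of this matrix is a polynomial in $x$ that is non-zero at $x=\mathbf 1$. Hence an arbitrarily small perturbation gives $H(x)$ rank $n-1$. □

Define $\operatorname{TV}(g):=\sum_{i<j}w_{ij}|g_i-g_j|$. For non-empty $T\subsetneq V$, let $G_T$ be the inverse of the principal submatrix of $L$ on $V\setminus T$, extended by zeros. With $e_v$ the $v$-th unit vector, $\operatorname{TV}(G_Te_v)$ is the $\ell_1$-norm of the unit electrical flow from $v$ to $T$. Such norms are studied by Kelner and Maymounkov (2009), and Alev et al. (2018) obtain sparse cuts from level sets of potentials.

**Lemma B.3 (Flows to Random Terminals are Short).** *Let $2\le k\le n$, and let $T$ be a uniformly random set of $k-1$ vertices. Then $\mathbb E\operatorname{TV}(G_Te_v)\le(n-k+1)/k$ for every $v\in V$.*

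*Proof.* Fix $T$, and write $G:=G_T$ and $g:=Ge_v\ge0$. For $i\notin T$, the probability that the random walk from $j$ visits $i$ before $T$ is $\pi_i(j)=G_{ji}/G_{ii}$. The vector $g-g_i\pi_i$ vanishes on $T\cup\{i\}$, and its image under $L$ is non-negative elsewhere. By the minimum principle, $g\ge g_i\pi_i$. Therefore
$$\sum_jw_{ij}(g_i-g_j)_+\le g_i\sum_jw_{ij}\bigl(1-\pi_i(j)\bigr)=g_i\,(L\pi_i)_i=\frac{G_{iv}}{G_{ii}}=\pi_i(v).$$
For $i\in T$ the left side is zero. Summing over $i$ shows that $\operatorname{TV}(g)$ is at most the expected number of distinct vertices that the walk from $v$ visits before $T$.

Now run the walk forever, independently of $T$, and list $V$ in the order of first visits. For every fixed list, the expected number of entries before the first element of $T$ is $(n-k+1)/k$. □

**Theorem B.4 (Upper Bound).** *For every connected graph and $2\le k\le n$ there is an $\mathbf f$ such that an eigenvector among the first $k$ of $\mathcal L_{\mathbf f}(W)$, belonging to a simple eigenvalue, has a sign cut $S$ with*
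$$\operatorname{Ncut}(S)\le\frac{4n}{k}\operatorname{opt}.$$

*Proof.* Let $S^*$ be optimal and put $b:=L\mathbf 1_{S^*}$, so that $\|b\|_1=2\operatorname{cut}(S^*)$. By Lemma B.3 there is a set $T$ of $k-1$ vertices such that the vectors $g^v:=b_vG_Te_v$ satisfy
$$\sum_{v\in V}\operatorname{TV}(g^v)\le2\operatorname{cut}(S^*)\,\frac{n-k+1}{k}.$$
Write $\mathbf 1_{S^*}=g^0+\sum_vg^v$. Then $Lg^0$ vanishes outside $T$, and $Lg^v$ vanishes outside $T\cup\{v\}$. By the triangle inequality,
$$\operatorname{TV}(g^0)+\sum_v\operatorname{TV}(g^v)\le\Bigl(1+4\,\frac{n-k+1}{k}\Bigr)\operatorname{cut}(S^*)\le\frac{4n}{k}\operatorname{cut}(S^*).$$

The seminorm $\operatorname{Bal}(g):=\sum_{i<j}d_id_j|g_i-g_j|/\operatorname{vol}(V)$ satisfies $\operatorname{Ncut}(S)=\operatorname{TV}(\mathbf 1_S)/\operatorname{Bal}(\mathbf 1_S)$. Its values on our summands add up to at least $\operatorname{Bal}(\mathbf 1_{S^*})$. Hence some non-constant summand $g$ has $\operatorname{TV}(g)/\operatorname{Bal}(g)\le(4n/k)\operatorname{opt}$.

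Both $\operatorname{TV}(g)$ and $\operatorname{Bal}(g)$ are the integrals over $t$ of their values on $\mathbf 1_{\{g>t\}}$. So some level set obeys the same bound. Lemma B.2 with $\mathbf f=\mathbf d$ completes the proof. □

*Remark 1.* A singly exponential spread suffices if $4n/k$ is replaced by $8n/k$. Let $w_{\min}$ be the smallest positive off-diagonal weight, $\Gamma:=\operatorname{vol}(V)/w_{\min}$ and $\delta:=1/(2n\Gamma)$. Normalize $g$ to have minimum $0$ and maximum $1$, so that $\operatorname{Bal}(g)\ge w_{\min}/2$. Thresholds within $\delta$ of a value of $g$ contribute at most $2n\delta\operatorname{vol}(V)/4=w_{\min}/4$ to this integral, so discarding them costs at most a factor $2$. In Lemma B.2 we then have $\delta\le|x_i|\le1$, which gives $|(Wx)_i/x_i|\le d_i/\delta$ and $\lambda\le1+1/\delta$. The resulting $\psi$ satisfies $(W\psi)_i/\psi_i\le3d_i/\delta$. It thus changes by a factor of at most $6n\Gamma^2$ along each edge, and the spread is less than $(6n\Gamma^2)^{2n}$.

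### B.3. General properties of paths

A **path matrix** is a tridiagonal matrix with arbitrary diagonal $z_1,\dots,z_m$ and entries $-1$ next to the diagonal. A **path kernel** on $m$ points is a function
$$K(i,j)=\omega_i\omega_j\sum_{r=i}^{j-1}\frac1{\omega_r\omega_{r+1}},\qquad1\le i<j\le m,$$
where $\omega_1,\dots,\omega_m>0$. Reversing the order of the points gives a path kernel again. The first lemma is the classical variation of constants.

**Lemma B.5 (Growth along a Path).** *Every positive definite path matrix has a path kernel $K$ with the following property. If $u_0\le0\le u_1$ and $u_{i-1}+u_{i+1}-z_iu_i=\sigma_i$ for $1\le i<m$, then*
$$u_j\ge\sum_{i=1}^{j-1}K(i,j)\,\sigma_i\qquad\text{for }1\le j\le m.$$

*Proof.* Let $\omega_0=0$, $\omega_1=1$ and $\omega_{i+1}=z_i\omega_i-\omega_{i-1}$. Then $\omega_{i+1}$ is the leading principal minor of order $i$, so it is positive. The numbers $J_r:=\omega_ru_{r+1}-\omega_{r+1}u_r$ satisfy $J_0=-u_0\ge0$ and $J_r-J_{r-1}=\omega_r\sigma_r$. Hence
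$$\frac{u_j}{\omega_j}=u_1+\sum_{r=1}^{j-1}\frac{J_r}{\omega_r\omega_{r+1}}\ge\sum_{i=1}^{j-1}\omega_i\sigma_i\sum_{r=i}^{j-1}\frac1{\omega_r\omega_{r+1}}.\qquad\square$$

For $\omega=\mathbf 1$ we have $K(i,j)=j-i$, whose total is of order $m^3$. Other choices can make many entries arbitrarily small. The key to the lower bound is that the total remains cubic, even for the geometric mean of two unrelated kernels.

Path kernels and their cross-ratio identities are familiar from frieze patterns (Morier-Genoud et al., 2014), and Tabachnikov (2011) proves other extremal inequalities for them. The case $K=K'$ below is related to the cubic area bound for convex polygons of Rényi and Sulanke (1963).

**Lemma B.6 (Two Kernels Overlap).** *Let $h\ge1$ be an integer. Any two path kernels $K,K'$ on $m\ge6h+1$ points satisfy*
$$\sum_{i<j}\sqrt{K(i,j)K'(i,j)}\ge h^3.$$

*Proof.* Choose $s_1<\dots<s_m$ with $s_{i+1}-s_i=1/(\omega_i\omega_{i+1})$. For $i+1<j<m$ put
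$$X_{ij}:=K(i,j)K(i+1,j+1)=\frac{(s_j-s_i)(s_{j+1}-s_{i+1})}{(s_{i+1}-s_i)(s_{j+1}-s_j)}.$$
Direct integration gives
$$\int_{s_i}^{s_{i+1}}\!\!\int_{s_j}^{s_{j+1}}\frac{dv\,du}{(v-u)^2}=-\log\Bigl(1-\frac1{X_{ij}}\Bigr)\ge\frac1{X_{ij}}.$$
For $r=1,\dots,6$ let $I_r:=\{(r-1)h+1,\dots,rh\}$ and $\Delta_r:=\sum_{i\in I_r}(s_{i+1}-s_i)$. Sum the last inequality over $I_r\times I_{r+3}$. Extending either range of integration to infinity, away from the other, yields
$$\sum_{(i,j)\in I_r\times I_{r+3}}\frac1{X_{ij}}\le\frac{\min\{\Delta_r,\Delta_{r+3}\}}{\Delta_{r+1}+\Delta_{r+2}}\qquad(r=1,2,3).$$

Call $r$ bad for $K$ if the right side exceeds $1$. Suppose that $r<r'$ are both bad. Since $r'\in\{r+1,r+2\}$, we get $\Delta_{r+3}>\Delta_{r'}$. Since $r+3\in\{r'+1,r'+2\}$, we also get $\Delta_{r'}>\Delta_{r+3}$. So at most one index is bad for $K$, and likewise for $K'$.

Choose $r\in\{1,2,3\}$ that is bad for neither. By the AM–GM inequality, the geometric mean of $X_{ij}$ over the $h^2$ pairs in $I_r\times I_{r+3}$ is at least $h^2$. The same holds for the numbers $X'_{ij}$ defined by $K'$. With $Q:=\sqrt{KK'}$, two more applications of AM–GM give
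$$2\sum_{i<j}Q(i,j)\ge\sum_{I_r\times I_{r+3}}\bigl(Q(i,j)+Q(i+1,j+1)\bigr)\ge2\sum_{I_r\times I_{r+3}}(X_{ij}X'_{ij})^{1/4}\ge2h^3.\qquad\square$$

### B.4. Twisted ladders defeat every $\mathbf f$-adjustment

Let $k\ge2$ and $n\ge500k$. Put
$$h:=\Bigl\lfloor\frac{n-3}{96k}\Bigr\rfloor\ge5,\qquad\ell:=12h,\qquad\eta:=\frac{24}{h^2}<1.$$
Note that $h\ge n/(120k)$.

Take two **hubs** $A,B$ and $4k$ **pairs of legs**. A leg is a path on $\ell$ vertices. One of its ends is joined to a hub, and the other is called **free**. In every pair, one leg is joined to $A$ and the other to $B$. The remaining vertices, of which there are between $1$ and $96k$, are leaves joined to $A$. All edges so far have weight $1$, and we call them **unit edges**.

In $2k$ pairs we call the leg at $A$ **heavy**, and in the other $2k$ pairs the leg at $B$. Every vertex of a heavy leg gets a selfloop of weight $M$. We complete the construction in two ways.

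- **The twisted ladder graph.** Let $M:=0$. In every pair, join the $i$-th vertex of one leg to the $(\ell+1-i)$-th vertex of the other by a rung of weight $\eta$, counting both from the free ends.
- **The dense graph**, used in Section C. Let $M:=24h^6$. In every pair, join each vertex of one leg to each vertex of the other with weight $\gamma:=\eta/\ell=2/h^3$.

The twisted ladder graph is planar: stack the ladders and put one hub on each side. It has no selfloops, and only the hubs have more than three neighbors.

Long paths or cycles joined by a cheap cut also underlie the examples of Guattery and Miller (1998) and Gunluk and Oliveira (2026). What matters here is that the two sides of each ladder are attached at opposite ends.

**Lemma B.7 (Good Cuts Split a Pair).** *Consider either graph, and let $\tau:=1/(\ell(M+7))$.*

*(i) It holds that $\operatorname{opt}\le4\eta/(M+2)$ and $\tau\ge c_*(n/k)\operatorname{opt}$.*

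*(ii) Let $\operatorname{Ncut}(S)<\tau$, and let $H\in\mathcal H$ have fewer than $k$ negative eigenvalues. Then there is a pair whose heavy leg is disjoint from $S$, whose other leg is contained in $S$, and for which the principal submatrix of $H$ on each leg is positive definite.*

*Proof.* Without its selfloop, every leg vertex has degree between $1$ and $3$.

(i) Let $S_B$ consist of $B$ and its legs. Then $\operatorname{cut}(S_B)=4k\ell\eta$, and both sides have volume at least $2k\ell(M+2)$. This gives the first bound. The second follows from
$$\tau\cdot\frac{M+2}{4\eta}\ge\frac1{14\eta\ell}=\frac h{4032}\ge c_*\frac nk.$$

(ii) Suppose that both hubs lie on the same side. Every leg or leaf that meets the other side has volume at most $\ell(M+3)$ and contributes its own cut unit edge. This gives $\operatorname{Ncut}(S)>\tau$. Hence $S$ separates the hubs.

Next, $\operatorname{vol}(V)\le4k\ell(M+6)+200k\le4k/\tau$. Since $\operatorname{Ncut}(S)\ge4\operatorname{cut}(S)/\operatorname{vol}(V)$, fewer than $k$ unit edges are cut. So, with fewer than $k$ exceptional pairs, every leg lies entirely on the side of its hub.

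No edge joins two different pairs. Hence the principal submatrix of $H$ on a pair is positive semi-definite, again with fewer than $k$ exceptions. Among the $2k$ pairs whose heavy leg is joined to the hub outside $S$, choose one that is exceptional in neither sense.

Suppose that the submatrix on one of its legs is singular. By Perron–Frobenius it has a positive kernel vector. Extended by zero to the pair, this vector makes the quadratic form vanish, so it lies in the kernel of the semi-definite submatrix on the pair. But its image is negative on the other leg, a contradiction. □

It remains to show that no eigenvector has opposite signs on the two legs of such a pair.

**Theorem B.8 (Lower Bound for Sign Cuts).** *Let $k\ge2$ and $n\ge500k$, and let $W$ be the twisted ladder graph. For every $\mathbf f\in\mathbb R^n_{>0}$, the sign cut $S$ of every eigenvector among the first $k$ of $\mathcal L_{\mathbf f}(W)$ satisfies*
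$$\operatorname{Ncut}(S)\ge c_*\,\frac nk\operatorname{opt}\qquad\text{and}\qquad\operatorname{Ncut}(S)\ge\frac{\sqrt{\operatorname{opt}}}{600}.$$

*Proof.* Here $\tau=1/(84h)$ and $\operatorname{opt}\le48/h^2$. By Lemma B.7(i), both claims follow from $\operatorname{Ncut}(S)\ge\tau$. Assume the contrary.

Write the eigenvector as $D^{1/2}x$, with eigenvalue $\lambda$. Apply Lemma B.7(ii) to $H:=H_{\mathbf f}-\lambda D$ and $S=\{x>0\}$. In the resulting pair, number the rungs from the free end of the leg outside $S$. On rung $i$, denote the values of $x$ by $-u_i\le0$ and $v_i>0$, and the corresponding diagonal entries of $H$ by $z_i$ and $z_i'$. With $u_0=v_{\ell+1}=0$, the equation $Hx=0$ gives
$$\begin{aligned}u_{i-1}+u_{i+1}-z_iu_i&=\eta v_i&&(1\le i<\ell),\\ v_{i-1}+v_{i+1}-z_i'v_i&=\eta u_i&&(1<i\le\ell).\end{aligned}$$
Apply Lemma B.5 to each leg, starting at its free end. We obtain path kernels $K,K'$ with
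$$u_j\ge\eta\sum_{i<j}K(i,j)\,v_i,\qquad v_i\ge\eta\sum_{j>i}K'(i,j)\,u_j.$$
In particular $u_j>0$ for $j\ge2$. Divide these inequalities by their left sides, and add them over $j\ge2$ and $i<\ell$. By AM–GM and Lemma B.6,
$$2(\ell-1)\ge\eta\sum_{i<j}\Bigl(K(i,j)\frac{v_i}{u_j}+K'(i,j)\frac{u_j}{v_i}\Bigr)\ge2\eta h^3=4\ell.$$
This is a contradiction. □

*Remark 2.* For $n<500k$ the factor $c_*n/k$ is less than $1$. So for all $2\le k\le n$, the worst-case factor of the best sign cut over all diagonal modifications lies between $c_*n/k$ and $4n/k$.

*Remark 3.* By Cheeger's inequality, the second eigenvector of the unmodified Laplacian has a threshold cut of value at most $2\sqrt{2\operatorname{opt}}$. In Theorem B.8, $\operatorname{opt}$ tends to zero as $n/k$ grows. Thus sign cuts of diagonal modifications cannot improve the order $\sqrt{\operatorname{opt}}$, even when a sufficiently small constant fraction of all eigenvectors is available.

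## C. Threshold Cuts

A non-zero threshold changes the problem, because $x-t\psi$ is no longer an eigenvector. We show that on the dense graph this freedom can only be exploited with a doubly exponential spread.

### C.1. Adjustments of bounded spread fail at every threshold

Throughout this subsection $W$ is the dense graph. Lemma B.5, Lemma B.6 with $K=K'$, and $\gamma h^3=2$ give the following.

**Fact C.1.** *In the situation of Lemma B.5, let $m\ge6h+1$ and $s\ge0$. If $\sigma_i\ge\gamma s$ for all $i$, then $\sum_{j=1}^mu_j\ge2s$.*

**Theorem C.2 (Lower Bound for Threshold Cuts).** *Let $k\ge2$ and $n\ge500k$, and let $W$ be the dense graph. If*
$$\kappa(\mathbf f)\le2^{2^{n/(20k)}},$$
*then every threshold cut $S$ of every eigenvector among the first $k$ of $\mathcal L_{\mathbf f}(W)$ satisfies $\operatorname{Ncut}(S)\ge c_*(n/k)\operatorname{opt}$.*

*Proof.* Write the eigenvector as $D^{1/2}x$, with eigenvalue $\lambda>0$, so that $S=\{x>t\psi\}$. If $t<0$, then $V\setminus S$ is a threshold cut of the negated eigenvector at a positive threshold. So we may assume $t\ge0$.

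Assume that $\operatorname{Ncut}(S)<\tau$, and take the pair that Lemma B.7(ii) provides for $H:=H_{\mathbf f}-\lambda D$. Number both legs from their free ends, and use the following notation.

| | $\psi$ | $x$ | diagonal of $H$ | degree |
|---|---|---|---|---|
| heavy leg, outside $S$ | $p_i$ | $x_i$ | $z_i>0$ | $d_i\ge M$ |
| other leg, inside $S$ | $q_i$ | $y_i>0$ | $z_i'>0$ | $d_i'\le3$ |

Entries with index $0$ are zero, and a hat denotes the sum over a leg. For $1\le i<\ell$, the equation $Hx=0$ reads
$$x_{i-1}+x_{i+1}-z_ix_i=-\gamma\hat y,\qquad y_{i-1}+y_{i+1}-z_i'y_i=-\gamma\hat x.\tag{1}$$
If $\hat x\le-\hat y$, then Fact C.1 applied to $y$ gives $\hat y\ge2\hat y$, which is impossible. Hence
$$\hat x>-\hat y.\tag{2}$$
If $t=0$, then Fact C.1 applied to $-x$ gives $-\hat x\ge2\hat y$, contrary to (2). Thus $t>0$. Rescale $x$ so that $t=1$. Then rescale $x$ and $\psi$ together so that $\gamma\hat q=1$. This affects neither $H$ nor $\kappa(\mathbf f)$.

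*Step 1: $\psi$ is small on the heavy leg.* Put $a_i:=p_i-x_i\ge0$ and $b_i:=y_i-q_i>0$. From $H(\psi-x)=-\lambda D\psi$ we get, for $1\le i<\ell$,
$$a_{i-1}+a_{i+1}-z_ia_i=\gamma\hat b+\lambda d_ip_i,\tag{3}$$
$$b_{i-1}+b_{i+1}-z_i'b_i=\gamma\hat a-\lambda d_i'q_i.\tag{4}$$
Fact C.1 and (3) give $\hat a\ge2\hat b>0$. If $\gamma\hat a\ge6\lambda\hat q$, then the right side of (4) is at least $\gamma\hat a/2\ge\gamma\hat b$, and Fact C.1 gives $\hat b\ge2\hat b$. Therefore $\hat a<6\lambda/\gamma^2=\lambda M/16$.

Put $\alpha_i:=a_i/(\lambda M)$. Using (3) once more, we obtain
$$\sum_{i=1}^{\ell}\alpha_i<\frac1{16},\qquad p_i\le\alpha_{i-1}+\alpha_{i+1}\quad(1\le i<\ell).\tag{5}$$

*Step 2: $x_i>0$ for $1\le i\le6h$.* Otherwise let $j\le6h$ be the first positive index with $x_j\le0$. The vertices $j,\dots,\ell$ form a path on at least $6h+1$ points, and $-x_{j-1}\le0\le-x_j$. By (1) and Fact C.1, $\sum_{i\ge j}x_i\le-2\hat y$. On the other hand, (5) gives
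$$\sum_{i<j}x_i\le\sum_{i<j}p_i\le\frac18<\frac1\gamma=\hat q<\hat y.$$
Together these contradict (2).

*Step 3: $\psi$ decays doubly exponentially towards the free end.* Let $1\le i\le6h$. The equation $H_{\mathbf f}\psi=0$ gives
$$(z_i+\lambda d_i)\,p_i=p_{i-1}+p_{i+1}+\gamma\hat q\ge1.$$
By Step 2 we have $p_i>a_i$. So (3) implies $a_{i-1}+a_{i+1}\ge(z_i+\lambda d_i)a_i\ge a_i/p_i$. Combined with (5), this yields
$$\alpha_i\le(\alpha_{i-1}+\alpha_{i+1})^2.$$
The numbers $\beta_r:=4\max_{i\le r}\alpha_i$ therefore satisfy $\beta_r\le\beta_{r+1}^2$ for $1\le r\le6h$, and $\beta_{6h+1}\le1/4$. It follows that
$$p_1\le\alpha_2\le\beta_2\le4^{-2^{6h-1}}=2^{-2^{6h}}.$$
Some $q_i$ is at least $\hat q/\ell=1/\eta>1$. Hence $\kappa(\mathbf f)>2^{2^{6h}}\ge2^{2^{n/(20k)}}$, contrary to the hypothesis.

Thus $\operatorname{Ncut}(S)\ge\tau$, and Lemma B.7(i) finishes the proof. □

*Remark 4.* The dense graph has $\Gamma\le n^{10}$. On all graphs with this property, the adjustment from Remark 1 obeys the spread bound of Theorem C.2 once $n/k\ge C\log n$, for an absolute constant $C$. In that range, $\Theta(n/k)$ is therefore also the exact worst-case factor for threshold cuts on these graphs under the spread bound.

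### C.2. Doubly exponential adjustments can prescribe the order of the vertices

The restriction on the spread cannot be removed. With enough range, $\mathbf f$ can encode a chosen cut in tiny differences of the embedding.

**Theorem C.3 (Prescribed Levels).** *Assign levels $\nu(i)\in\{0,\dots,m\}$ to the vertices of a connected graph. Suppose that a single vertex $o$ has level $0$, that it has at most $k-1$ neighbors other than itself, and that every other vertex has a neighbor of lower level. Let $\theta:=\frac1{32}\min\{w_{ij}/d_i: i\ne j,\ w_{ij}>0\}$. Then there are an $\mathbf f$ with $\kappa(\mathbf f)\le\theta^{-2^{m+1}}$ and an eigenvector among the first $k$ of $\mathcal L_{\mathbf f}(W)$ whose embedding is a strictly increasing function of the level.*

*Proof.* We prescribe $g$ and solve for $\psi$. Let $\varepsilon_r:=\theta^{2^r-1}$, so that $\varepsilon_0=1$ and $\varepsilon_r=\theta\varepsilon_{r-1}^2$. Put $g_i:=1-\varepsilon_{\nu(i)}$ for $i\ne o$, and $g_o:=-\beta$ with a parameter $\beta\in[0,1]$. With $P:=D^{-1}W$, the equation $H_{\mathbf f}(\psi g)=8D(\psi g)$ is linear in $\psi$:
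$$8g_i\psi_i=\sum_jP_{ij}\,\psi_j\,(g_i-g_j).\tag{6}$$

Fix $\psi_o:=1$ and consider (6) for $i\ne o$. Here $g_i\ge1/2$ and $|g_i-g_j|\le2$. After division by $8g_i$, the right side is a contraction with factor $1/2$ in the maximum norm. So there is a unique solution. It satisfies $|\psi_i|\le1/2$ for $i\ne o$ and depends continuously on $\beta$.

We show by induction on the level that $\psi_i\ge\varepsilon_{\nu(i)}$. Let $\nu(i)=r\ge1$. All terms of (6) from lower levels are non-negative, and one of them is at least
$$32\theta\,\varepsilon_{r-1}(\varepsilon_{r-1}-\varepsilon_r)\ge16\varepsilon_r.$$
The other terms have $|g_i-g_j|\le\varepsilon_r$, so they sum to at least $-\varepsilon_r$. Thus $8g_i\psi_i\ge15\varepsilon_r$, which gives $\psi_i\ge\varepsilon_r$.

At $i=o$, equation (6) reads $8\beta=\sum_{j\ne o}P_{oj}\psi_j(g_j+\beta)$. The right side is continuous in $\beta$ and lies in $(0,1]$, so the equation holds for some $\beta\in(0,1)$. Take $\mathbf f:=\mathbf d\psi^2$. Its spread is at most $\varepsilon_m^{-2}\le\theta^{-2^{m+1}}$.

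It remains to locate the eigenvalue $8$. Put $H:=H_{\mathbf f}-8D$ and $x:=\psi g$. Let $U$ consist of all vertices except $o$ and its neighbors. Since $Hx=0$ and $x$ is positive outside $o$, the vector $H_{UU}x_U$ is non-negative, and it is non-zero on every connected component of $U$. Pairing it with the positive eigenvector for the smallest eigenvalue of such a component shows that this eigenvalue is positive. So $H_{UU}$ is positive definite, and $H$ has at most $k$ non-positive eigenvalues. One of them is zero, and Fact B.1 applies. □

*Remark 5.* In the dense graph, let $o$ be a leaf. On the side of $A$, use the distance from $o$ along unit edges as the level. Give the legs at $B$ level $\ell+2$, and $B$ itself level $\ell+3$. Theorem C.3 then makes $S_B$ a threshold cut of a second eigenvector, with
$$\log_2\log_2\kappa(\mathbf f)\le\frac n{8k}+O(\log\log n).$$
If $c_*n/k>1$, then $\operatorname{opt}<\tau$. By the proof of Lemma B.7, an optimal cut then separates the legs of at least $3k$ pairs. This gives $\operatorname{opt}\ge3\eta/(M+7)$, and hence $\operatorname{Ncut}(S_B)\le2\operatorname{opt}$. So the exponent $n/(20k)$ in Theorem C.2 cannot be improved beyond a constant factor and an additive $O(\log\log n)$.

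*Remark 6.* Our lower bounds use edge weights and concern cuts taken from one eigenvector at a time. We leave open the worst-case factor for simple unweighted graphs, and for rounding schemes that combine several eigenvectors.
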